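\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{On strong consistency of the drift estimator for reflected fractional Ornstein-Uhlenbeck processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We revisit the theorem of Lee and Song that the maximum likelihood estimator of the drift $\alpha$ of a reflected fractional Ornstein-Uhlenbeck process is strongly consistent. A pathwise inequality, the ergodic theorem for the noise and the Cauchy-Schwarz inequality give one short proof for all drifts, Hurst parameters and initial values. The same argument gives the exact law of the sequential estimator, and the underlying Girsanov theorem is obtained without moment estimates. We also show that the asymptotic normality stated by Lee and Song holds for every $\alpha\ne0$ and fails for $\alpha=0$.
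\end{abstract}

\noindent{\it Keywords: Reflected fractional Ornstein-Uhlenbeck process, fundamental martingale, observed information, strong consistency, sequential estimation.}

\noindent{\it AMS Subject Classifications:} Primary 60G22; secondary 62M09, 62F12, 62L12

\section{Introduction}

We study the estimation of the drift of a reflected fractional Ornstein-Uhlenbeck (RFOU) process, a model for queues with impatient customers and strongly dependent input (see \cite[Section 2]{LS}). Let $W$ be a standard fractional Brownian motion with Hurst parameter $H\in(0,\frac12)\cup(\frac12,1)$, equipped with its augmented natural filtration. Given $\alpha\in\mathbb R$, $\sigma>0$ and $x\ge0$, the RFOU process is the pathwise unique solution of
\begin{equation}\label{model}
X_t=x-\alpha\int_0^tX_s\,ds+\sigma W_t+L_t,\qquad X_t\ge0,
\end{equation}
where $L$ is continuous and non-decreasing, $L_0=0$, and $dL$ is carried by $\{t:X_t=0\}$. The constants $H$ and $\sigma$ are known. As in \cite{LS}, the estimators of $\alpha$ are built from the paths of $X$ and $L$.

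For Brownian noise, the maximum likelihood estimator (MLE) was analysed in \cite{BWYZ} and its sequential version in \cite{LBL}. For fractional noise without reflection, strong consistency was obtained in \cite{KL} through Laplace transforms, and in \cite{TV} through small-ball and supremum estimates. In such models the error of the MLE is a multiple of $N_T/I_T$, where $N$ is a continuous local martingale and $I=\langle N\rangle$ is the observed information. The difficulty is to show that $I_T\to\infty$ almost surely. General results such as \cite[Proposition 1]{KMM} take this as a hypothesis.

Lee and Song \cite{LS} derived the MLE for \eqref{model}. Their main theorem \cite[Theorem 4.11]{LS} is its strong consistency for every real $\alpha$. To show that $I_T\to\infty$, they compare $X$ with the unreflected process, and study the latter separately for $\alpha>0$, $\alpha=0$ and $\alpha<0$. The middle case needs a further lemma based on the Lamperti transform. They pass from $X$ to $I$ by a fractional integration by parts, and conclude by different arguments for $H>\frac12$ and $H<\frac12$. We know of no other proof.

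Our main contribution is a proof with no comparison process and no division into cases (Lemma \ref{key} and Theorem \ref{main}). Since $X\ge0$ and $L$ only pushes upward, a positive increment of $W$ forces $X$ to be large nearby. The ergodic theorem therefore has to be applied only to the noise. The resulting bound is transferred to $I$ by an inequality that also occurs in \cite{LS}, but which follows directly from the definition of $I$. Keeping only the middle third of the observation interval removes the distinction between the two ranges of $H$.

We also replace the exponential moment estimates behind the Girsanov theorem \cite[Theorem 4.3]{LS} by a stopping argument, and recover the properties of the sequential plan \cite[Theorem 5.1]{LS}. Asymptotic normality \cite[Theorem 4.12]{LS} needs a correction. It is deduced there in one line from a martingale central limit theorem whose hypothesis is not checked. We check the hypothesis for $\alpha\neq0$ and show that the assertion is false for $\alpha=0$. This additional work plays no part in the consistency proof. We do not revisit the Cram\'er-Rao inequality for arbitrary plans \cite[Theorem 5.2]{LS}.

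Section \ref{prelim} lists the standard facts that we use. Section \ref{est} constructs the MLE and proves its consistency, and Section \ref{seq} treats the sequential estimator. The Appendix contains the arguments needed only for the limit law. No result of \cite{LS} is used.

\section{Preliminaries}\label{prelim}

\subsection{Fractional Brownian motion}

The paths of $W$ are locally H\"older continuous of every order below $H$ and are monotone on no interval. The covariance of two increments a distance $t$ apart is $O(t^{2H-2})$. A stationary Gaussian process whose covariance tends to zero is ergodic \cite{Mar}, so the shifts $W\mapsto W_{t+\cdot}-W_t$ are ergodic, for one-sided and for two-sided $W$. In particular,
\begin{equation}\label{erg}
\lim_{T\to\infty}\frac1T\int_0^T(W_{t+1}-W_t)^+dt=\E W_1^+=\frac1{\sqrt{2\pi}}\quad\text{a.s.}
\end{equation}

Put $\gamma=H-\frac12$ and $\kappa=2H\,\Gamma(1-\gamma)\Gamma(1+\gamma)$, and define
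\[
k(t,s)=\kappa^{-1}s^{-\gamma}(t-s)^{-\gamma},\qquad
w_t=\int_0^tk(t,s)\,ds=w_1t^{2-2H},\qquad
M_t=\int_0^tk(t,s)\,dW_s .
\]
Norros, Valkeila and Virtamo \cite{NVV} proved that $M$, the \emph{fundamental martingale}, is a continuous Gaussian martingale with $\langle M\rangle=w$, and that \cite[Theorem 5.2]{NVV}
\begin{equation}\label{rep}
W_t=\int_0^tK(t,s)\,dM_s,\qquad
K(t,s)=2H\Big[t^\gamma(t-s)^\gamma-\gamma\int_s^tu^{\gamma-1}(u-s)^\gamma du\Big].
\end{equation}
The deterministic counterpart of \eqref{rep} is Abel inversion: for continuous $f$ and $g$,
\begin{equation}\label{abel}
\int_0^tk(t,s)f_s\,ds=\int_0^tg_s\,dw_s\ \text{ for all }t
\quad\Longrightarrow\quad
\int_0^tK(t,s)g_s\,dw_s=\int_0^tf_s\,ds .
\end{equation}
Indeed, let $y_t=2H\int_0^t(t-s)^\gamma g_s\,dw_s$. Fubini's theorem and the beta integral give $\int_0^ty_s\,ds=\int_0^t(t-s)s^{-\gamma}f_s\,ds$, so $y_t=\int_0^ts^{-\gamma}f_s\,ds$. The integral against $K$ is then $t^\gamma y_t-\gamma\int_0^tu^{\gamma-1}y_u\,du=\int_0^tf_s\,ds$. We need \eqref{rep} and \eqref{abel} only for the Girsanov theorem.

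\subsection{Reflection and continuous martingales}

Skorohod's lemma \cite[Lemma 3.6.14]{KS} says the following. Let $y$ be continuous with $y_0\ge0$, and let $l$ be continuous and non-decreasing with $l_0=0$. If $y+l\ge0$ and $dl$ is carried by $\{y+l=0\}$, then
\begin{equation}\label{sk}
l_t=\max_{0\le s\le t}(-y_s)^+ .
\end{equation}
We call $y+l$ the reflection of $y$.

Let $N$ be a continuous local martingale with $N_0=0$. We use two theorems about it.
\begin{itemize}
\item[(a)] If $\langle N\rangle_\infty=\infty$ a.s., then $N_t=B_{\langle N\rangle_t}$ for a standard Brownian motion $B$ \cite[Theorem 3.4.6]{KS}.
\item[(b)] If $\langle N\rangle_T/a_T\to\zeta$ in probability, where $a_T\to\infty$ is deterministic and $0<\zeta<\infty$ a.s., then $N_T/\sqrt{\langle N\rangle_T}$ converges in law to $\mathcal N(0,1)$. This is the one-dimensional case of \cite[Theorem 4.1]{vZ}, combined with Slutsky's lemma.
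\end{itemize}

\section{Parameter estimation for the RFOU process}\label{est}

We first check that the observed information is well defined (Section \ref{paths}) and identify the MLE (Section \ref{gir}). The consistency proof in Section \ref{prop} uses only the resulting formulas \eqref{chi}, \eqref{NI} and \eqref{mle}. We write $P_\alpha$ and $\E_\alpha$ when the value of the drift needs to be shown.

\subsection{Estimates on the paths}\label{paths}

By \eqref{model} and \eqref{sk}, for $s\le t$,
\begin{equation}\label{inc}
|X_t-X_s|\le2|\alpha|\int_s^tX_u\,du+2\sigma\max_{s\le u\le t}|W_u-W_s| .
\end{equation}
Hence $X$ is locally H\"older continuous of some order $\delta>\max(\gamma,0)$. The next formula is a version of the usual Marchaud formula for a fractional derivative; compare \cite[equation (16)]{TV}.

\begin{lem}\label{exist}
Let $\rho(v)=v^{-\gamma}(1-v)^{-1-\gamma}$. There is a constant $c_H$, with the sign of $\gamma$, such that the continuous adapted process
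\begin{equation}\label{march}
\chi_t=X_t+c_H\int_0^1(X_t-X_{tv})\rho(v)\,dv
\end{equation}
satisfies
\begin{equation}\label{chi}
\int_0^tk(t,s)X_s\,ds=\int_0^t\chi_s\,dw_s,\qquad t\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Since $\delta>\gamma$, the integral in \eqref{march} converges and is continuous in $t$. For $0<r<1$, differentiation of $F_r(t)=\int_0^{rt}k(t,s)X_s\,ds$ gives
\[
\kappa t^{2\gamma}F_r'(t)=r^{1-\gamma}(1-r)^{-\gamma}X_{rt}-\gamma\int_0^rX_{tv}\rho(v)\,dv .
\]
With $1$ in place of $X$, the left side equals $b_r=(1-2\gamma)\int_0^rv^{-\gamma}(1-v)^{-\gamma}dv$. Subtracting $X_t$ times this special case, we get
\[
\kappa t^{2\gamma}F_r'(t)=b_rX_t+\gamma\int_0^r(X_t-X_{tv})\rho(v)\,dv-r^{1-\gamma}(1-r)^{-\gamma}(X_t-X_{rt}).
\]
Set $c_H=\gamma/b_1$. As $r\uparrow1$, the right side tends to $b_1\chi_t$, boundedly on bounded intervals. Since $F_r(0+)=0$ and $\kappa t^{2\gamma}w_t'=b_1$, integration in $t$ gives \eqref{chi}.
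\end{proof}

We may therefore define
\begin{equation}\label{NI}
N_t=\int_0^t\chi_s\,dM_s,\qquad I_t=\langle N\rangle_t=\int_0^t\chi_s^2\,dw_s,\qquad \tau(h)=\inf\{t:I_t\ge h\}.
\end{equation}
Almost surely $0<I_t<\infty$ for all $t>0$. Indeed, if $I_t=0$, then \eqref{chi} forces $X=0$ on $[0,t]$, and $W$ would be monotone there.

\subsection{The Girsanov transform and the MLE}\label{gir}

The proof below uses the classical localization criterion for stochastic exponentials; see \cite[Chapter 7]{LiSh} and \cite{Ruf}.

\begin{thm}[Girsanov theorem]\label{girs}
Let $\eta_t=\exp\big(\frac\alpha\sigma N_t-\frac{\alpha^2}{2\sigma^2}I_t\big)$ and $T>0$. Then $\E\eta_T=1$. Under the probability $\eta_T\,dP$, the process $X$ is, on $[0,T]$, the reflection of $x+\sigma V$ for a fractional Brownian motion $V$.
\end{thm}

\begin{proof}
Let $\tau\le T$ be a stopping time with $\E\eta_\tau=1$. By the classical Girsanov theorem, under $\eta_\tau\,dP$ the process $\widetilde M_t=M_t-\frac\alpha\sigma\int_0^{t\wedge\tau}\chi\,dw$ is a continuous local martingale with bracket $w$. It thus has the original law of $M$, and $V_t=\int_0^tK(t,s)\,d\widetilde M_s$ is a fractional Brownian motion. By \eqref{rep}, \eqref{abel} and \eqref{chi}, $V_t=W_t-\frac\alpha\sigma\int_0^tX_s\,ds$ for $t\le\tau$. So $X$ is the reflection of $x+\sigma V$ on $[0,\tau]$.

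It remains to show that $\tau=T$ is allowed. The choice $\tau=T\wedge\tau(n)$ is allowed because $I_\tau\le n$. For this choice, let $J$ be the information \eqref{NI} computed from the reflection of $x+\sigma V$. Then $J=I$ on $[0,\tau]$, so $\{J_T<n\}=\{I_T<n\}$, and $\tau=T$ on this event. Since $\eta$ is a supermartingale,
\[
1\ge\E\eta_T\ge\E[\eta_\tau;\,J_T<n]=P_0(I_T<n)\longrightarrow1\qquad(n\to\infty).\qedhere
\]
\end{proof}

Put $Z_t=\int_0^tk(t,s)\,d(X-L)_s=\sigma M_t-\alpha\int_0^t\chi\,dw$; this is $\tilde X_t-\tilde L_t$ in the notation of \cite{LS}. By Theorem \ref{girs}, the laws of $(X,L)$ on $[0,T]$ satisfy
\begin{equation}\label{lik}
\frac{dP_\alpha}{dP_0}=\eta_T^{-1}=\exp\Big(-\frac\alpha{\sigma^2}\int_0^T\chi_s\,dZ_s-\frac{\alpha^2}{2\sigma^2}I_T\Big).
\end{equation}
Maximizing over $\alpha$ gives the estimator of \cite{LS},
\begin{equation}\label{mle}
\tilde\alpha_T=-\frac1{I_T}\int_0^T\chi_s\,dZ_s=\alpha-\sigma\frac{N_T}{I_T}.
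\end{equation}

\subsection{Properties of the MLE}\label{prop}

Consistency rests on the following lower bound.

\begin{lem}\label{key}
Almost surely, $\liminf_{T\to\infty}T^{2H-2}I_T>0$.
\end{lem}

\begin{proof}
Since $X\ge0$ and $L$ is non-decreasing, \eqref{model} gives
\[
\sigma(W_{t+1}-W_t)^+\le X_{t+1}+|\alpha|\int_t^{t+1}X_s\,ds .
\]
Integrate over $T\le t\le2T-1$ and use \eqref{erg}. Almost surely,
\begin{equation}\label{mass}
(1+|\alpha|)\int_T^{2T}X_s\,ds\ge\sigma\int_T^{2T-1}(W_{t+1}-W_t)^+dt\sim\frac{\sigma T}{\sqrt{2\pi}} .
\end{equation}
For $s\in[T,2T]$ we also have $3T-s\in[T,2T]$, so $k(3T,s)\ge T^{1-2H}/(2\kappa)$. By $X\ge0$, \eqref{chi} and the Cauchy-Schwarz inequality,
\[
\frac{T^{1-2H}}{2\kappa}\int_T^{2T}X_s\,ds\le\int_0^{3T}k(3T,s)X_s\,ds=\int_0^{3T}\chi_s\,dw_s\le\sqrt{w_{3T}\,I_{3T}} .
\]
By \eqref{mass}, the left side eventually exceeds a positive multiple of $T^{2-2H}$. Since $w_{3T}=w_1(3T)^{2-2H}$, so does $I_{3T}$.
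\end{proof}

\begin{thm}[Strong consistency]\label{main}
For all $H\in(0,\frac12)\cup(\frac12,1)$, $\alpha\in\mathbb R$, $\sigma>0$ and $x\ge0$, we have $\tilde\alpha_T\to\alpha$ a.s.\ as $T\to\infty$.
\end{thm}

\begin{proof}
By Lemma \ref{key}, $I_T\to\infty$. By (a) and \eqref{mle}, $\tilde\alpha_T-\alpha=-\sigma B_{I_T}/I_T$ for a Brownian motion $B$, and $B_h/h\to0$ a.s.\ as $h\to\infty$.
\end{proof}

With the law of the iterated logarithm for $B$, the same proof gives the almost sure rate $\tilde\alpha_T-\alpha=O(T^{H-1}\sqrt{\log\log T})$.

\begin{rem}
The bound \eqref{mass} takes the place of \cite[Lemma 4.10]{LS}, which asserts that $X\ge|Y|$ for the unreflected solution $Y$. Although $X\ge Y$ is true, the two-sided bound is not: for $\alpha=0$, \eqref{sk} shows that $X=0$ when $Y$ first reaches $-1$. Thus Lemma \ref{key} also closes a gap in the earlier proof.
\end{rem}

We now turn to the normalized error
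\[
S_T=\frac{\tilde\alpha_T-\alpha}{\sigma}\sqrt{I_T}=-\frac{N_T}{\sqrt{I_T}} .
\]

\begin{thm}\label{clt}
Let $H\in(0,\frac12)\cup(\frac12,1)$, $\sigma>0$ and $x\ge0$, and let $T\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha\ne0$, then $S_T$ converges in law to $\mathcal N(0,1)$.
\item[(ii)] If $\alpha=0$, then $S_T$ converges in law, and the limit is not $\mathcal N(0,1)$.
\end{itemize}
\end{thm}

The proof is in the Appendix. Part (ii) is a unit root effect of the kind found in \cite{DF}; see \cite{Tan} for the fractional model without reflection.

\section{Sequential MLE}\label{seq}

Following \cite[Chapter 17]{LiSh} and \cite{LBL,LS}, fix $h>0$, stop observing at time $\tau(h)$, and use the estimator
\[
\widehat\alpha_h=\tilde\alpha_{\tau(h)}=-\frac1h\int_0^{\tau(h)}\chi_s\,dZ_s .
\]

\begin{thm}
For all parameter values in Theorem \ref{main}, $\tau(h)<\infty$ a.s.\ and $\widehat\alpha_h$ has law $\mathcal N(\alpha,\sigma^2/h)$. In particular, it is unbiased with mean squared error $\sigma^2/h$. Moreover, $\widehat\alpha_h\to\alpha$ a.s.\ as $h\to\infty$.
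\end{thm}

\begin{proof}
Lemma \ref{key} gives $\tau(h)<\infty$, and $I_{\tau(h)}=h$ by continuity. Hence $\widehat\alpha_h=\alpha-\sigma B_h/h$, with $B$ as in the proof of Theorem \ref{main}.
\end{proof}

\section{Appendix}

Theorem \ref{clt}(i) follows from (b) and the next lemma.

\begin{lem}\label{growth}
Let $p=\max(1,2-2H)$. Put $a_T=T^p$ if $\alpha>0$, and $a_T=e^{2|\alpha|T}$ if $\alpha<0$. Then $I_T/a_T$ converges in probability to a limit that is a.s.\ positive and finite.
\end{lem}

\begin{proof}
Write $\|\cdot\|$ for the norm of $L^2(P)$, and let $\beta=\max(-\alpha,0)$. No filtration is involved, so we may extend $W$ to a two-sided fractional Brownian motion. For $t\in\mathbb R$ put
\[
G_t=\sigma\int_0^te^{\alpha u}dW_u=\sigma e^{\alpha t}W_t-\sigma\alpha\int_0^te^{\alpha u}W_u\,du .
\]
Since $\|\max_{|u|\le n}|W_u|\|=Cn^H$, we have $\sup_te^{-|\alpha t|/2}|W_t|\in L^2$. So on the half-line $\{\alpha t\le0\}$, the process $G$ has a limit at infinity and $\sup|G_t|\in L^2$. Applying \eqref{sk} to $e^{\alpha t}X_t=x+G_t+\int_0^te^{\alpha u}dL_u$ gives
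\begin{equation}\label{expl}
e^{\alpha t}X_t=G_t+\max\Big\{x,\ \max_{0\le s\le t}(-G_s)\Big\}.
\end{equation}
We use this formula to approximate $X$ by a simpler process $(\bar X_t)_{t\in\mathbb R}$.

If $\alpha>0$, let $\bar X_t=e^{-\alpha t}\sup_{-\infty<s\le t}(G_t-G_s)$. This is a fixed square integrable functional of $W_{t+\cdot}-W_t$, so $\bar X$ is stationary and ergodic. Since $\bar X_0\ge(-G_{-1})^+$, the variable $\bar X_0$ is non-constant and has mean $m>0$. For $t\ge0$, $\bar X$ satisfies \eqref{expl} with $\bar X_0$ in place of $x$, so $|X_t-\bar X_t|\le e^{-\alpha t}|x-\bar X_0|$.

If $\alpha<0$, then \eqref{expl} converges a.s.\ and in $L^2$ to a limit $\xi$, and we let $\bar X_t=\xi e^{\beta t}$. We have $\xi\ge G_\infty-G_n$ for every $n\geq0$. The variables $e^{\beta n}(G_\infty-G_n)$ form a stationary ergodic sequence with a non-degenerate centered Gaussian marginal. Almost surely one of them is positive, so $\xi>0$.

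For either sign of $\alpha$ we obtain, using \eqref{inc} for the last bound,
\begin{equation}\label{bounds}
\|X_t\|\le Ce^{\beta t},\qquad e^{-\beta t}\|X_t-\bar X_t\|\to0,\qquad
\|X_t-X_{t-u}\|\le Ce^{\beta t}(u^H\wedge1)\quad(0\le u\le t).
\end{equation}
The last bound passes to $\bar X$ for all $u\ge0$, because $e^{-\beta t}\|\bar X_t-\bar X_{t-u}\|$ does not depend on $t$. Put $q_t=t^{-\gamma}\chi_t$, so that $I_T$ is a positive constant times $\int_0^Tq_t^2\,dt$.

\medskip\noindent{\bf Case 1: $H>\frac12$.} By \eqref{march},
\[
q_t=t^{-\gamma}X_t+c_H\int_0^t\frac{X_t-X_{t-u}}{u^{1+\gamma}}\Big(1-\frac ut\Big)^{-\gamma}du .
\]
We compare this with
\[
\bar q_t=c_H\int_0^\infty\frac{\bar X_t-\bar X_{t-u}}{u^{1+\gamma}}\,du .
\]
Multiply both by $e^{-\beta t}$ and use \eqref{bounds}. The first term of $q_t$ and the parts $u>t/2$ of the two integrals then have norm $O(t^{-\gamma})$. On $u\le t/2$, the norm of the difference of the integrands tends to zero for each $u$, and is bounded by the integrable function $C(u^H\wedge1)u^{-1-\gamma}$. Hence $e^{-\beta t}\|q_t-\bar q_t\|\to0$.

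If $\alpha>0$, then $\bar q$ is stationary and ergodic, so $T^{-1}\int_0^Tq_t^2\,dt\to\E\bar q_0^2$ in probability. To see that the limit is positive, note that
\[
\E[\bar q_0\bar X_0]=\frac{c_H}2\int_0^\infty\|\bar X_0-\bar X_{-u}\|^2u^{-1-\gamma}du .
\]
If this vanished, then $\bar X_{-u}=\bar X_0$ a.s.\ for almost every $u$, and ergodicity would make $\bar X_0$ constant.

If $\alpha<0$, then $\bar q_t=c\,\xi e^{\beta t}$ with a constant $c>0$. Thus $e^{-\beta t}q_t\to c\,\xi$ in $L^2$, and therefore
\begin{equation}\label{exp}
e^{-2\beta T}\int_0^Tq_t^2\,dt\longrightarrow\frac{c^2\xi^2}{2\beta}\quad\text{in probability.}
\end{equation}

\medskip\noindent{\bf Case 2: $H<\frac12$.} Now $-c_H\rho$ is the beta density with parameters $1-\gamma$ and $-\gamma$, so \eqref{march} reads $\chi_t=|c_H|\int_0^1X_{tv}\rho(v)\,dv$.

If $\alpha>0$, then \eqref{bounds} and the mean ergodic theorem give $\int_a^bX_{tv}\,dv\to(b-a)m$ in $L^2$ for $0\le a<b\le1$. Approximating $\rho$ in $L^1(0,1)$ by step functions, we get $\chi_t\to m$ in $L^2$. Hence $I_T/w_T\to m^2$ in probability.

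If $\alpha<0$, write
\[
e^{-\beta t}q_t=|c_H|\int_0^te^{-\beta t}X_{t-u}\Big(1-\frac ut\Big)^{-\gamma}u^{-1-\gamma}du .
\]
The integrand tends in $L^2$ to $\xi e^{-\beta u}u^{-1-\gamma}$, and its norm is at most $Ce^{-\beta u}u^{-1-\gamma}$. So $e^{-\beta t}q_t\to c\,\xi$ in $L^2$ for some $c>0$, and \eqref{exp} holds again.
\end{proof}

For $\alpha=0$ we integrate the likelihood ratio over the parameter, a device borrowed from the method of mixtures \cite{RS}.

\begin{proof}[Proof of Theorem \ref{clt}(ii)]
Dividing \eqref{model} by $\sigma$, we may assume $\sigma=1$. For $\theta>0$, the process $\theta^{-H}X_{\theta t}$ solves \eqref{model} with noise $\theta^{-H}W_{\theta t}$, drift parameter $\theta\alpha$ and initial value $\theta^{-H}x$. This rescaling turns $\chi_t$ into $\theta^{-H}\chi_{\theta t}$ and $M_t$ into $\theta^{H-1}M_{\theta t}$. Hence it turns $(N_1,I_1)$ into $(N_\theta/\theta,\,I_\theta/\theta^2)$.

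For $\alpha=0$, it follows that $S_T$ has the law of $S_1$ with initial value $T^{-H}x$. As the initial value tends to zero with $W$ fixed, $X$ converges uniformly by \eqref{sk}, while the bound \eqref{inc} does not change. By \eqref{march}, $\chi$ converges boundedly on $[0,1]$ a.s., so $(N_1,I_1)$ converges in probability. Thus $S_T$ converges in law to $S$, the value of $S_1$ for $\alpha=x=0$.

Now take $x=0$ and suppose that $S$ is standard normal. For $R>1$, scaling and \eqref{lik} give
\[
P_1(1\le I_\theta\le R)=P_\theta(1\le\theta^2I_1\le R)
=\E_0\Big[e^{\theta\sqrt{I_1}\,S-\theta^2I_1/2};\ 1\le\theta^2I_1\le R\Big].
\]
Integrate against $d\theta/\theta$ and substitute $v=\theta\sqrt{I_1}$ inside the expectation:
\[
\int_0^\infty P_1(1\le I_\theta\le R)\,\frac{d\theta}\theta=\int_1^{\sqrt R}\E_0\big[e^{vS-v^2/2}\big]\frac{dv}v=\frac12\log R .
\]
With $\theta=R^y$, this becomes $\int_{\mathbb R}P_1(1\le I_{R^y}\le R)\,dy=\frac12$. By Lemma \ref{growth}, the integrand tends to $1$ as $R\to\infty$ whenever $0<y<1/p$. Fatou's lemma gives $1/p\le\frac12$, which contradicts $p<2$.
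\end{proof}

\end{document}
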